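\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\comp}{comp}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\begin{center}
\Large\bf On estimation of sets that are convex\\ along overlapping blocks of coordinates
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Given a graph $G$ on $\{1,\dots,d\}$, a set in $\R^d$ is called $G$-convex if its sections parallel to the coordinate axes, and to the coordinate planes given by the edges of $G$, are convex. Planar biconvex sets, multiconvex sets with arbitrarily overlapping blocks of variables and lamination convex sets of matrices are all of this kind. We study the estimation, in measure, of a compact $G$-convex subset of the unit ball from $n$ random points whose density is bounded above and below on the set. Under an interior cone condition we prove that, for every $G$, the minimax rate is $n^{-2/\kappa}$ up to a power of $\log n$. Here $\kappa$ is the largest value of ``number of vertices plus number of components'' among the induced subgraphs of $G$. No regularity condition is needed if, for instance, $G$ is a forest or has a Hamiltonian path. In particular, convexity along $d-1$ suitable planes already gives the exponent $2/(d+1)$ of convex sets, and so does lamination convexity. One estimator attains all these rates without knowing the graph or the orientation of the axes. We obtain the corresponding exponents for metric entropy and for approximation by hulls of finite sets, and we show that the logarithm cannot always be removed.
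\end{abstract}

\section{Introduction}

Let $d\geq2$ and let $G$ be a graph with vertex set $[d]=\{1,\dots,d\}$. A set $S\subset\R^d$ will be called \textbf{$G$-convex} if it has a convex intersection with every line parallel to a coordinate axis and, for each edge $ij$ of $G$, with every plane parallel to the axes $i$ and $j$.

For $d=2$ and no edges these are the \textit{biconvex}, or rectilinearly convex, sets. If $G$ consists of two disjoint cliques the class contains the biconvex sets of \citet{AH}. In optimization a problem is called \textit{multiconvex} when it is convex in each of several blocks of variables that cover $[d]$, the other variables being fixed, and the blocks are allowed to overlap \citep{Shen}. A set with this property is $G$-convex for the graph that joins two variables when they share a block. The \textit{lamination convex} sets of the calculus of variations \citep{Mu} are another instance, the blocks being the rows and the columns of a matrix. All these notions are forms of directional convexity; see \citet{Mat}.

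\subsection{The statistical problem}

We observe independent points $X_1,\dots,X_n$ from a distribution supported on an unknown compact set $S$, and we want to recover $S$ with a small error in measure. The basic question about a shape restriction is how much it reduces this error.

Two answers are classical. For convex sets the minimax rate is $n^{-2/(d+1)}$; see \citet{MT}, \citet{Br16} and the survey by \citet{Br18}. Its geometric counterparts are the theorems of \citet{Du}, \citet{BI} and \citet{Bro}: a convex body is within $\eps$ of a polytope with $O(\eps^{-(d-1)/2})$ vertices, and the metric entropy of convex bodies has the same order. For sets with a monotone boundary the rate is only $n^{-1/d}$ \citep{KST}.

The starting point of this paper is the work of \citet{CC}, who brought biconvexity into set estimation. For a planar biconvex set with known axes they prove, under regularity conditions, that the rectilinear convex hull of the sample has error $O((\log n/n)^{1/2})$. When the axes are unknown they prove consistency. Their exponent is that of monotone sets, which raises the question of when convexity of sections gives more than this, and how much more. We are not aware of published rates, or sharp entropy exponents, for sets that are convex along overlapping blocks.

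The overlap is the source of the difficulty. Each plane controls the curvature of $\partial S$ in one tangent direction. These directions depend on the unknown normal, they need not vary continuously, and their span collapses when some coordinates of the normal vanish. As a result the rate cannot be found by counting planes, or by counting controlled directions at a generic normal.

\subsection{Main results and plan of the paper}

For $U\subset[d]$, let $\comp(U)$ be the number of connected components of the subgraph induced by $U$, and put
\begin{equation}\label{kappa}
\kappa(G)=\max_{U\subset[d]}\big\{\#U+\comp(U)\big\}.
\end{equation}
Consider compact $G$-convex subsets of the unit ball that satisfy an interior cone condition, and densities bounded above and below on them. Our main result (Corollary \ref{cor:main}) is that, for every graph $G$,
$$
c\,n^{-2/\kappa(G)}\ \leq\ \text{minimax risk}\ \leq\ C\,n^{-2/\kappa(G)}(\log n)^{4d}.
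$$
The lower bound requires only that the constants of the model are not too restrictive; see \eqref{nondeg}. Without the cone condition we prove the upper bound with a number $\kappa^*(G)\geq\kappa(G)$ in place of $\kappa(G)$. The two numbers agree for forests, for graphs with a Hamiltonian path and for cocomparability graphs. For those graphs the exponent is therefore determined with no regularity assumption.

For example, convexity along the $d-1$ planes $12,23,\dots,(d-1)d$ gives, up to logarithms, the rate $n^{-2/(d+1)}$ of convex sets. Convexity along the $d-1$ planes $12,13,\dots,1d$ gives only $n^{-1/(d-1)}$ when $d\geq3$. Compact lamination convex sets have the same estimation and entropy exponents as convex sets.

Section \ref{sec:def} contains the definitions.

In Section \ref{sec:geo} we prove two inequalities for planar convex sets, and apply the second one to the sections of $S$.

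In Section \ref{sec:est} we split $S$ into layers according to the depth of its points along each axis. Each layer receives its own spanning forest of $G$ and its own anisotropic lattice. This gives an analogue of the Dudley--Bronshtein--Ivanov theorem for $G$-convex sets (Theorem \ref{th:approx}), which is the core of the paper. From it we derive an estimator that uses neither $G$ nor the axes (Theorem \ref{th:upper}). It is defined by a finite search, and we make no claim about its computational cost. The lower bounds are in Theorem \ref{th:lower}.

Section \ref{sec:ex} gives examples, including one in which a logarithmic factor is necessary.

\section{Notation and basic definitions}\label{sec:def}

We write $e_1,\dots,e_d$ for the canonical basis, $B(x,r)$ for a closed Euclidean ball, $\mu$ for Lebesgue measure and $d_\mu(S,T)=\mu(S\triangle T)$. In planar arguments $|A|$ is the area of $A$. The letters $c,C$ denote positive constants that may change from line to line. They depend at most on $d$ and on the parameters $r,f_0,f_1$ introduced below.

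\medskip\noindent\textit{Hulls and classes of sets}

A \textit{$G$-line} is a line whose direction is some $e_i$ or belongs to the span of $e_i,e_j$ for an edge $ij$. Thus $S$ is $G$-convex if and only if it meets every $G$-line in a convex set. The property is preserved by intersections, translations and dilations.

\begin{definition}
The \textbf{$G$-convex hull} $\B_G(A)$ of a bounded set $A$ is the intersection of all compact $G$-convex sets that contain $A$.
\end{definition}

\begin{definition}
A set $S$ satisfies the \textbf{cone condition} with parameter $r>0$ if for each $x\in S$ there is a ball $B$ of radius $r$ such that $\conv(\{x\}\cup B)\subset S$. If one ball $B$ serves for all $x\in S$, then $S$ is \textbf{star-shaped with respect to $B$}.
\end{definition}

The closure of a bounded Lipschitz domain satisfies the cone condition for some $r$. We denote by $\cS_0(G)$ the class of all compact $G$-convex subsets of $B(0,1)$. For $r>0$, $\cS_r(G)$ is the subclass that satisfies the cone condition with parameter $r$.

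\medskip\noindent\textit{Risk and entropy}

Fix $0<f_0\leq f_1$. We assume throughout that $X_1,\dots,X_n$ are independent, with a common distribution $P$ whose density $f$ satisfies
\begin{equation}\label{model}
f_0\mathbf 1_S\leq f\leq f_1\mathbf 1_S.
\end{equation}
The minimax risk of a class $\cS$ is $\cR_n(\cS)=\inf\sup\E\, d_\mu(S_n,S)$. The infimum is over all estimators $S_n$, and the supremum is over all $S\in\cS$ and all densities satisfying \eqref{model}. The entropy $\cH(\eps,\cS)$ is the logarithm of the least number of $d_\mu$-balls of radius $\eps$ that cover $\cS$.

\medskip\noindent\textit{Two numbers attached to the graph}

The number $\kappa(G)-d$ is the largest value of $\comp([d]\setminus V)-\#V$. It is the \textit{scattering number} of \citet{Ju}, truncated below at $1$. A \textit{spanning forest} will mean any acyclic subgraph $F$ of $G$ with vertex set $[d]$. If $F$ has $e(F)$ edges, it has $d-e(F)$ components. Define
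$$
\kappa^*(G)=2d-\max\E\,e(F),
$$
where the maximum is over all random spanning forests $F$ such that $\E\deg_F(i)\leq2$ for every $i$. Let $p(G)$ be the least number of vertex-disjoint paths of $G$ that cover $[d]$. Then
\begin{equation}\label{chain}
d+1\leq\kappa(G)\leq\kappa^*(G)\leq d+p(G)\leq2d.
\end{equation}
Only the second inequality needs a comment. At least $e(F)-\sum_{i\notin U}\deg_F(i)$ edges of $F$ lie inside $U$, so $\comp(U)\leq\#U-e(F)+\sum_{i\notin U}\deg_F(i)$, and it suffices to take expectations. To treat the two kinds of classes together we write
\begin{equation}\label{beta}
\beta=\kappa(G)\ \text{ if }r>0,\qquad \beta=\kappa^*(G)\ \text{ if }r=0.
\end{equation}

\medskip\noindent\textit{Depths and layers}

The \textit{depth} of a point $x$ of a compact $G$-convex set $S$ along the $i$-th axis is
$$
a_i(x)=\max\{t\geq0:\ x+te_i\in S\text{ and }x-te_i\in S\}.
$$
The set $\{a_i\geq t\}=(S+te_i)\cap(S-te_i)$ is compact and $G$-convex. If $S\subset B(0,1)$, Fubini's theorem gives
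\begin{equation}\label{shallow}
\mu\{x\in S:\ a_i(x)<t\}\leq2^dt.
\end{equation}
For $\alpha\in(0,1]^d$ we put $\alpha_*=\min_i\alpha_i$ and define the \textit{layer}
$$
R_\alpha=\{x\in S:\ \alpha_i\leq a_i(x)<2\alpha_i\text{ for all }i\}.
$$
It is obtained by removing $d$ $G$-convex sets from a $G$-convex set. Hence it meets each $G$-line in at most $d+1$ intervals.

\section{Flat and non-flat points of the sections}\label{sec:geo}

In the next two lemmas $K\subset\R^2$ is a compact convex set with depth functions $a_1,a_2$. We write it as
$$
K=\{(s,y):\ s\in I,\ g_-(s)\leq y\leq g_+(s)\},
$$
with $g_+$ concave and $g_-$ convex. For $\lambda>0$, a point $x\in K$ is called \textbf{$\lambda$-flat} if there is a slope $p\in\R$ such that both points $x\pm\lambda(1,p)$ belong to $K$. The $\lambda$-flat points form a compact set. We will use the elementary fact that a non-negative concave function $\phi$ on $[-T,T]$ satisfies
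\begin{equation}\label{concave}
|\phi(t)-\phi(0)|\leq\phi(0)\,|t|/T.
\end{equation}

The first lemma says that, at flat points, the area missed by a convex subset of $K$ is detected by a family of equally spaced vertical lines.

\begin{lemma}\label{lem:lines}
Let $\lambda,\eta>0$ and $\tau\in\R$. Let $\nu$ be the product of the measure that gives mass $\eta\lambda$ to each point of $\eta\lambda(\Z+\tau)$, in the first coordinate, and Lebesgue measure, in the second. Let $L\subset K$ be compact and convex, possibly empty. Let $A\subset\{x\in K\setminus L:1\leq a_2(x)<2\}$ be a Borel set that meets every line in at most $q$ intervals. Then
$$
|\{x\in A:\ x\text{ is $\lambda$-flat}\}|\leq80\big(\nu(A)+3q\eta\,|K\setminus L|\big).
$$
\end{lemma}

\begin{proof}
Cut the plane into vertical strips of width $\lambda/8$. In each strip, divide the $\lambda$-flat points $(s,y)$ of $A$ into eight classes. The class records whether or not $a_2=g_+(s)-y$, and which of the four intervals $[1+k/4,1+(k+1)/4)$ contains $a_2$. Take a non-empty class $A'$, a point $x=(s,y)\in A'$ and a slope $p$ with $x\pm\lambda(1,p)\in K$. Since $x\pm e_2\in K$, the parallelogram
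$$
\Pi=\{x+t(1,p)+ze_2:\ |t|\leq\lambda/2,\ |z|\leq1/2\}
$$
is contained in $K$.

We claim that $A'\subset\Pi$. By symmetry we may suppose that the depth on $A'$ is measured to the upper boundary. The function $\phi(t)=g_+(s+t)-y-pt$ is concave and non-negative on $[-\lambda,\lambda]$, and $\phi(0)=a_2(x)<2$. If $x'=x+t(1,p)+ze_2\in A'$, then $|t|\leq\lambda/8$ and $a_2(x')=\phi(t)-z$. By \eqref{concave},
$$
|z|\leq|\phi(t)-\phi(0)|+|a_2(x)-a_2(x')|\leq\tfrac14+\tfrac14,
$$
which proves the claim.

Consider a segment $\sigma$ of $\Pi$ on which $z$ is constant, and measure length on it by the parameter $t$. Let $N_\sigma$ be the number of points of $A\cap\sigma$ with abscissa in $\eta\lambda(\Z+\tau)$. As $A\cap\sigma$ consists of at most $q$ intervals, its length is at most $\eta\lambda(N_\sigma+q)$. Suppose that $\sigma$ contains a point $x'\in A'$. Since $x'\notin L$ and $L$ is convex, one of the two parts into which $x'$ divides $\sigma$ misses $L$. That part has length at least $3\lambda/8$. So, in all cases,
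$$
\text{length}(A'\cap\sigma)\leq\eta\lambda N_\sigma+3q\eta\,\text{length}(\sigma\setminus L).
$$
Integration in $z$ gives $|A'|\leq\nu(A\cap\Pi)+3q\eta\,|\Pi\setminus L|$. A point is within distance $\lambda/2$ of at most $10$ strips, so it lies in at most $80$ of the parallelograms. The result follows by summing over the classes.
\end{proof}

The second lemma bounds the area of the remaining points. Part (a) is akin to the planar case of the cap covering estimates of \citet{BL}, and the set $M$ in the proof is a Macbeath region. Part (b) is the refinement that will lead to $\kappa$ instead of $\kappa^*$. We use Crofton's formula \citep{Sa}: for the motion-invariant measure on lines, the lines that meet a compact convex set $K$ have measure $\per K$, the perimeter of $K$. On the lines $v=v_0+pu$ this measure is $(1+p^2)^{-3/2}dv_0\,dp$. The perimeter of a segment is twice its length, and $\per\emptyset=0$.

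\begin{lemma}\label{lem:curved}
Let $E$ be the set of points $x\in K$ that satisfy $1\leq a_1(x),a_2(x)<2$ and are not $\lambda$-flat. Then, with an absolute constant $C$,
\begin{itemize}
\item[(a)] $|E|\leq C\lambda^2$;
\item[(b)] $|E\setminus K'|\leq C\lambda^2(\per K-\per K')$ for every compact convex $K'\subset K$.
\end{itemize}
\end{lemma}

\begin{proof}
If $\lambda\leq1$, the slope $p=0$ shows that $E$ is empty. So let $\lambda>1$. Note that $E$ meets each vertical line in a set of length at most $2$.

(a) It is enough to bound the length of the set of abscissas of $E$. By symmetry we consider only the points $x=(s,y)\in E$ with $a_2(x)=g_+(s)-y$. The abscissas within $3\lambda$ of an end of $I$ have total length at most $6\lambda$, so we assume that $s$ is not one of them.

Let $p=g_+'(s)$, where derivatives are taken from the right. Since $a_1(x)\geq1$, we have $g_+(s\pm1)\geq y>g_+(s)-2$, and therefore $|p|<2$. Put $\phi(t)=g_+(s+t)-y-pt$ and $W=g_+-g_-$, so that $1\leq\phi(0)\leq W(s)/2$. If $\phi$ were non-negative on $[-3\lambda,3\lambda]$, then \eqref{concave}, applied to $\phi$ and to $W$, would give
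$$
0\leq\phi(\pm\lambda)\leq\tfrac43\phi(0)\leq\tfrac23W(s)\leq W(s\pm\lambda),
$$
and $x$ would be $\lambda$-flat. Hence $\phi$ takes a negative value on that interval. It follows that $|g_+'(s+t)-p|\geq1/(3\lambda)$ for some $|t|<3\lambda$.

Thus the monotone function obtained by truncating $g_+'$ to $[-3,3]$ varies by at least $1/(3\lambda)$ on $(s-3\lambda,s+3\lambda)$. At most $18\lambda$ such intervals can be pairwise disjoint. So the abscissas in question are covered by at most $18\lambda$ intervals of length $12\lambda$.

(b) Let $x\in E\setminus K'$. The set $M=\{w:x\pm w\in K\}$ is convex and symmetric. It contains $e_1$ and $e_2$, hence $B(0,1/2)$, and it does not contain $2e_2$. Every $w\in M$ has $|w_1|<\lambda$, because $x$ is not $\lambda$-flat. Also $w_2e_2=w-w_1e_1\in(1+\lambda)M$, so $|w_2|<4\lambda$. Hence $\|w\|<5\lambda$ on $M$.

We can therefore choose orthonormal coordinates $(u,v)$, centred at $x$, in which $K'\subset\{v<0\}$ and $(5\lambda,0)\notin K$. Let $\mathcal L_x$ be the family of lines that join
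$$
(0,v_0),\quad \tfrac14\leq v_0\leq\tfrac12,\qquad\text{to}\qquad(u_0,0),\quad5\lambda\leq u_0\leq10\lambda.
$$
This family has measure at least $c/\lambda$. The chord that such a line cuts in $K$ contains $(0,v_0)$ but not $(u_0,0)$. So the chord lies in $\{v>0\}$, the line misses $K'$, and one end of the chord is within $10\lambda$ of $x$.

Take a maximal family $x_1,\dots,x_N$ of points of $E\setminus K'$ at mutual distances greater than $20\lambda$. A chord has two ends, so a line belongs to at most two of the families $\mathcal L_{x_k}$. Crofton's formula yields $cN/\lambda\leq2(\per K-\per K')$. Finally, the discs $B(x_k,20\lambda)$ cover $E\setminus K'$, and each of them meets $E$ in area at most $80\lambda$.
\end{proof}

We now return to $\R^d$.

\begin{proposition}\label{prop:exc}
Let $S\in\cS_0(G)$, $\alpha\in(0,1]^d$ and $\lambda>0$, and let $ij$ be an edge of $G$. Let $E_{ji}(\alpha,\lambda)$ be the set of $x\in R_\alpha$ for which there is no $p\in\R$ such that both points $x\pm\lambda(\alpha_je_j+p\alpha_ie_i)$ belong to $S$. Then
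\begin{equation}\label{exc1}
\mu(E_{ji}(\alpha,\lambda))\leq C\lambda^2\alpha_i\alpha_j.
\end{equation}
If $S$ is star-shaped with respect to a ball of radius $r>0$, then
\begin{equation}\label{exc2}
\mu(E_{ji}(\alpha,\lambda))\leq C\lambda^2\alpha_*\max(\alpha_i,\alpha_j).
\end{equation}
\end{proposition}

\begin{proof}
For $z\in\R^{d-2}$, let $K_z$ be the section of $S$ in which the coordinates other than $i,j$ equal $z$, written in the variables $(x_j/\alpha_j,x_i/\alpha_i)$. (If $d=2$ there is just one section.) The corresponding section of $E_{ji}(\alpha,\lambda)$ lies in the set $E$ of Lemma \ref{lem:curved}. Integrating part (a) over the bounded set of $z$ with $K_z\neq\emptyset$, we get \eqref{exc1}.

For \eqref{exc2}, move the origin to the centre of the ball and put $\rho=2\alpha_*/r$. Let $S'=(1-\rho)S$ if $\rho<1$, and $S'=\emptyset$ otherwise. Then $S'+B(0,2\alpha_*)\subset S$, so $S'$ is a subset of $S$ that does not meet $R_\alpha$. Its sections $K'_z$ are convex, and by homogeneity
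$$
\int(\per K_z-\per K'_z)\,dz=\big(1-(1-\rho)_+^{d-1}\big)\int\per K_z\,dz\leq\frac{C\alpha_*}{\min(\alpha_i,\alpha_j)}.
$$
Now integrate part (b) of Lemma \ref{lem:curved} and multiply by the Jacobian $\alpha_i\alpha_j$.
\end{proof}

\section{Statistical estimation of $G$-convex sets}\label{sec:est}

\citet{CC} point out that a random sample in the plane is almost surely biconvex, so that it coincides with the smallest biconvex set containing it. The same happens with $\B_G$ for every $G$ when $d\geq3$. Hulls of \textit{lattice} points behave very differently, and our estimator will be chosen among them.

\subsection{Approximation by the hull of a finite set}

The graph enters the upper bounds only through the following lemma.

\begin{lemma}\label{lem:forest}
Let $\alpha\in(0,1]^d$ and $0<\theta\leq\alpha_*$. Define the weights $\lambda_{ij}$ of the edges of $G$, and the number $\beta$, in one of the two following ways:
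$$
\text{\rm(a)}\ \ \lambda_{ij}^2=\frac{\theta}{\alpha_i\alpha_j},\ \ \beta=\kappa^*(G);\qquad
\text{\rm(b)}\ \ \lambda_{ij}^2=\frac{\theta}{\alpha_*\max(\alpha_i,\alpha_j)},\ \ \beta=\kappa(G).
$$
In both cases there is a spanning forest $F$ such that $\prod_{i=1}^d\alpha_i\prod_{ij\in F}\lambda_{ij}\geq\theta^{\beta/2}$.
\end{lemma}

\begin{proof}
(a) Let $F$ be an optimal random forest in the definition of $\kappa^*$. The expected logarithm of the product is
$$
\sum_i\Big(1-\frac{\E\deg_F(i)}2\Big)\log\alpha_i+\frac{\E\,e(F)}2\log\theta\ \geq\ \Big(d-\frac{\E\,e(F)}2\Big)\log\theta=\frac{\kappa^*}2\log\theta,
$$
because the coefficients in the sum are non-negative and $\alpha_i\geq\theta$.

(b) Put $y_i=\log(1/\alpha_i)$, $y^*=\max_iy_i$ and $U_t=\{i:y_i>t\}$. Add the vertices in decreasing order of $y_i$, joining each new vertex by one edge to every existing component adjacent to it in $G$. This produces a forest $F$ with exactly $\#U_t-\comp(U_t)$ edges inside $U_t$, for every $t$. Therefore
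$$
\sum_iy_i-\frac12\sum_{ij\in F}\min(y_i,y_j)=\int_0^{y^*}\frac{\#U_t+\comp(U_t)}2\,dt\leq\frac\kappa2\,y^*.
$$
So the product is at least $\alpha_*^{\kappa/2}(\theta/\alpha_*)^{e(F)/2}$. This is at least $\theta^{\kappa/2}$, since $e(F)\leq\kappa$.
\end{proof}

The next result shows how many points are needed to halve the error of an inner approximation.

\begin{proposition}\label{prop:half}
Let $r\geq0$ and $S\in\cS_0(G)$. If $r>0$, assume that $S$ is star-shaped with respect to a ball of radius $r$. Let $\beta$ be given by \eqref{beta}. Suppose that $H\subset S$ is compact and that $\mu(S\setminus H)\leq\eps$, where $0<\eps\leq2^d$. Then there is a finite set $Y\subset S$ such that
$$
\mu\big(S\setminus\B_G(H\cup Y)\big)\leq\eps/2,\qquad\#Y\leq C\eps^{1-\beta/2}\log^{2d^2}(e+1/\eps).
$$
\end{proposition}

\begin{proof}
\textit{Step 1: the layers.} Let $\eps_0=\eps/(d\,2^{d+2})$. Consider all $\alpha\in(0,1]^d$ whose coordinates have the form $2^k\eps_0$ with $k=0,1,\dots$. Their number $N$ is at most $C\log^d(e+1/\eps)$. The layers $R_\alpha$ are disjoint. Since all depths are at most $1$, \eqref{shallow} shows that they cover $S$ up to a set of measure at most $\eps/4$. Put
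$$
\eta=c_0/N,\qquad\theta=\eta\eps,
$$
where the constant $c_0\leq1/(d\,2^{d+2})$ will be fixed in Step 4. Note that $\theta\leq\eps_0\leq\alpha_*$.

\smallskip\textit{Step 2: the lattices.} For each $\alpha$ take the weights and the forest of Lemma \ref{lem:forest}, using (a) if $r=0$ and (b) if $r>0$. Choose a root in each tree of the forest. If $j$ is a root, put $\lambda_j=1$ and $E_j^\alpha=\emptyset$. If $j$ has parent $i$, put $\lambda_j=\lambda_{ij}$ and $E_j^\alpha=E_{ji}(\alpha,\lambda_j)$. Define the mesh sizes $\ell_j=\eta\lambda_j\alpha_j$, which depend on $\alpha$. By Proposition \ref{prop:exc} and Lemma \ref{lem:forest},
\begin{equation}\label{two}
\mu(E_j^\alpha)\leq C\theta,\qquad\prod_{j=1}^d\ell_j\geq\eta^d\theta^{\beta/2}.
\end{equation}
Let $\tau$ be uniformly distributed on $[0,1]^d$, and set
$$
\Gamma_\alpha=\prod_{j=1}^d\ell_j(\Z+\tau_j),\qquad Y=\bigcup_\alpha\Gamma_\alpha\cap(R_\alpha\setminus H),\qquad H'=\B_G(H\cup Y).
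$$
Then $H\subset H'\subset S$. The set $A_\alpha=R_\alpha\setminus H'$ contains no point of $\Gamma_\alpha$, and it meets each $G$-line in at most $d+2$ intervals.

\smallskip\textit{Step 3: from Lebesgue measure to the lattice.} Fix $\alpha$ and $\tau$. List the vertices as $j_1,\dots,j_d$, in such a way that each vertex comes before its parent. For $0\leq t\leq d$, let $\mu_t^\alpha$ be the product measure whose $j$-th factor gives mass $\ell_j$ to each point of $\ell_j(\Z+\tau_j)$ if $j\in\{j_1,\dots,j_t\}$, and is Lebesgue measure otherwise. Thus $\mu_0^\alpha=\mu$ and $\mu_d^\alpha(A_\alpha)=0$. We claim that, for $1\leq t\leq d$,
\begin{equation}\label{step}
\mu_{t-1}^\alpha(A_\alpha)\leq80\,\mu_t^\alpha(A_\alpha)+C\eta\,\mu_{t-1}^\alpha(S\setminus H)+\mu_{t-1}^\alpha(E_{j_t}^\alpha).
\end{equation}

Write $j=j_t$, and suppose first that $j$ has a parent $i$. The factors $i$ and $j$ of $\mu_{t-1}^\alpha$ are both Lebesgue measure. Fix the other coordinates and use the variables $(x_j/\alpha_j,x_i/\alpha_i)$. Apply Lemma \ref{lem:lines} with $\lambda=\lambda_j$ and $q=d+2$, taking for $K$, $L$ and $A$ the sections of $S$, $H'$ and $A_\alpha$. The points of $A$ that are not $\lambda_j$-flat belong to the section of $E_j^\alpha$. Integration with respect to the remaining factors, which are the same in $\mu_{t-1}^\alpha$ and $\mu_t^\alpha$, gives \eqref{step}, since $S\setminus H'\subset S\setminus H$.

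Suppose now that $j$ is a root. Take a line with direction $e_j$ that contains a point $x\in A_\alpha$. If $A_\alpha$ has $m$ points on this line with $j$-th coordinate in $\ell_j(\Z+\tau_j)$, its length on the line is at most $\ell_jm+(d+2)\ell_j$. Both segments $[x,x\pm\alpha_je_j]$ lie in $S$, and one of them misses $H'$. So $S\setminus H$ has length at least $\alpha_j=\ell_j/\eta$ on the line. Integration again gives \eqref{step}.

\smallskip\textit{Step 4: the choice of $\tau$.} Iterating \eqref{step} and summing over $\alpha$, we obtain
$$
\sum_\alpha\mu(A_\alpha)\leq Z(\tau):=C\sum_\alpha\sum_{t=1}^d\Big(\eta\,\mu_{t-1}^\alpha(S\setminus H)+\mu_{t-1}^\alpha(E_{j_t}^\alpha)\Big).
$$
The sets on the right do not depend on $\tau$, and $\E\,\mu_t^\alpha(D)=\mu(D)$ for every fixed Borel set $D$. By \eqref{two}, $\E Z\leq CN\eta\eps=Cc_0\eps$, where $C$ does not depend on $c_0$. Fix $c_0$ so that $\E Z\leq\eps/12$. Also by \eqref{two},
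$$
\E\,\#Y\leq\frac{\sum_\alpha\mu(R_\alpha\setminus H)}{\eta^d\theta^{\beta/2}}\leq\eps^{1-\beta/2}\eta^{-2d},
$$
where we have used $\beta\leq2d$. By Markov's inequality there is a value of $\tau$ for which $Z\leq\eps/4$ and $\#Y\leq3\eps^{1-\beta/2}\eta^{-2d}$. Together with Step 1, this proves the result.
\end{proof}

The union of lattices with different aspect ratios in Step 2 is reminiscent of the sparse grids of \citet{Sm}. Here the aspect ratios are dictated by the forests.

\begin{theorem}\label{th:approx}
Let $r\geq0$ and $S\in\cS_r(G)$. Let $\beta=\kappa(G)$ if $r>0$, and $\beta=\kappa^*(G)$ if $r=0$. For all $0<\delta\leq\eps\leq1/2$ there is a set $Y\subset S\cap\delta\Z^d$ such that
$$
\mu\big(S\setminus\B_G(Y)\big)\leq C\eps,\qquad\#Y\leq C\eps^{1-\beta/2}\log^{2d^2}(1/\eps).
$$
\end{theorem}

\begin{proof}
Suppose first that $S$ is as in Proposition \ref{prop:half}. If $r>0$ we may assume that $\sqrt d\,\eps\leq r/2$, since otherwise $Y=\emptyset$ will do. The set
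$$
S^-=\{x:\ x+[-\delta,\delta]^d\subset S\}
$$
is compact and $G$-convex. Eroding one coordinate at a time and using \eqref{shallow}, we see that $\mu(S\setminus S^-)\leq d\,2^d\delta$. If $S$ is star-shaped with respect to $B(z,r)$, then $S^-$ is star-shaped with respect to $B(z,r/2)$.

Apply Proposition \ref{prop:half} repeatedly to $S^-$. Start from $H=\emptyset$ with the error bound $2^d$, take as the next $H$ the hull just obtained, and stop when the bound falls below $\eps$. The final hull is $\B_G(Y^-)$, where $Y^-\subset S^-$ is the set of all points added. Since $\beta\geq3$, the bounds on the numbers of points added grow geometrically, and $\#Y^-\leq C\eps^{1-\beta/2}\log^{2d^2}(1/\eps)$. Now replace each point of $Y^-$ by the $2^d$ vertices of a cube of the lattice $\delta\Z^d$ that contains it. These vertices lie in $S$, and their $G$-convex hull contains the cube. The resulting set $Y$ has the required properties.

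It remains to consider a general $S\in\cS_r(G)$ with $r>0$. There are balls $B_1,\dots,B_J$ of radius $r/2$, with $J\leq C$, such that every ball of radius $r$ in $B(0,1)$ contains one of them. Put
$$
S^l=\{x:\ \conv(\{x\}\cup B_l)\subset S\}=\bigcap_{b\in B_l}\ \bigcap_{0<t\leq1}\big(b+t^{-1}(S-b)\big).
$$
The first expression shows that $S^l$ is empty or star-shaped with respect to $B_l$, and that $S=\bigcup_lS^l$. The second shows that $S^l$ is compact and $G$-convex. Apply the first part of the proof to each $S^l$, and let $Y$ be the union of the sets obtained.
\end{proof}

\subsection{When the graph and the axes are unknown}

Let $\mathcal O_n$ be a $1/n$-net of the orthogonal group, in operator norm, with at most $(Cn)^{d^2}$ elements. A \textit{candidate} is a triple $(O,G',Y)$, where $O\in\mathcal O_n$, $G'$ is any graph on $[d]$ and $Y\subset B(0,1)\cap n^{-1}\Z^d$. We denote it by the set $T=O\,\B_{G'}(Y)$ that it defines, and give it the weight $w(T)=d\log(2n+1)\,\#Y$. Let $P_n$ be the empirical measure of the sample. The estimator $\hat S_n$ is the first candidate, in some fixed order, that minimizes
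$$
\Psi_n(T)=\frac{f_0}2\,\mu(T)+P_n(T^c)+\frac{w(T)}n.
$$
This is the excess mass criterion of \citet{Ha} and \citet{Po}, with a complexity penalty in the manner of \citet{BC}. The only information it uses is $f_0$. For uniform distributions one can always take $f_0=1/\mu(B(0,1))$.

\begin{theorem}\label{th:upper}
Let $G$ be any graph on $[d]$ and let $r\geq0$. Suppose that $S$ is the image of a set in $\cS_r(G)$ under an orthogonal map, and that \eqref{model} holds. Then, for all $n\geq3$,
$$
\E\,d_\mu(\hat S_n,S)\leq C\,n^{-2/\beta}(\log n)^{4d},
$$
where $\beta=\kappa(G)$ if $r>0$, and $\beta=\kappa^*(G)$ if $r=0$.
\end{theorem}

\begin{proof}
There are at most $m=(2n+1)^d$ lattice points in the ball, and $\sum_Ym^{-\#Y}\leq(1+1/m)^m\leq e$. So the sum of $e^{-w(T)}$ over all candidates is at most $n^C$. The variable $nP_n(T^c)$ is binomial, and $1-e^{-1}>3/5$, so $\E\exp\{-nP_n(T^c)\}\leq\exp\{-\frac35nP(T^c)\}$. By Jensen's inequality,
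$$
\E\max_T\Big\{\frac35P(T^c)-P_n(T^c)-\frac{w(T)}n\Big\}\leq\frac1n\log\sum_Te^{-w(T)}\leq\frac{C\log n}n.
$$
For any fixed candidate $T$ we have $\Psi_n(\hat S_n)\leq\Psi_n(T)$, and hence
$$
\E\Big[\frac{f_0}2\mu(\hat S_n)+\frac35P(\hat S_n^c)\Big]\leq\frac{f_0}2\mu(T)+P(T^c)+\frac{w(T)+C\log n}n.
$$
Subtracting $f_0\mu(S)/2$ from both sides and using \eqref{model}, we get
\begin{equation}\label{oracle}
\frac{f_0}{10}\,\E\,d_\mu(\hat S_n,S)\leq f_1\,d_\mu(T,S)+\frac{w(T)+C\log n}n.
\end{equation}

Write $S=O_0S_0$ with $S_0\in\cS_r(G)$, and take $O\in\mathcal O_n$ with $\|O-O_0\|\leq1/n$. Convexity along the axes gives $d_\mu(S_0,S_0+te_i)\leq2^d|t|$. So every mollification $g$ of $\mathbf 1_{S_0}$ satisfies $\int|\partial_ig|\leq2^d$, and we may take $g$ supported in $B(0,2)$. The matrices on the segment from $O_0^{-1}$ to $O^{-1}$ have all their singular values in $[1/2,1]$. Integration along this segment gives $\int|g(O^{-1}x)-g(O_0^{-1}x)|\,dx\leq C/n$. Passing to the limit, $d_\mu(OS_0,S)\leq C/n$.

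Let $\eps=n^{-2/\beta}(\log n)^{4d}$. If $\eps>1/2$ the result is trivial, as $\hat S_n\subset B(0,1)$. Otherwise apply Theorem \ref{th:approx} to $S_0$ with $\delta=1/n$, and let $T=O\,\B_G(Y)$. Then $d_\mu(T,S)\leq C\eps$ and, since $\beta\geq d+1$,
$$
\frac{w(T)}n\leq C\eps\,\frac{\eps^{-\beta/2}(\log n)^{2d^2+1}}n=C\eps\,(\log n)^{2d^2+1-2d\beta}\leq C\eps.
$$
The result follows from \eqref{oracle}.
\end{proof}

\subsection{Optimality of the exponent}

Put $r_0=1/(8d^{3/2})$ and $v_0=\mu(B(0,r_0))$. For the lower bounds we assume that
\begin{equation}\label{nondeg}
0\leq r\leq r_0,\qquad f_0\leq1/\mu(B(0,1)),\qquad f_1\geq1/v_0.
\end{equation}
Then the model contains the uniform distribution on every non-empty set of $\cS_{r_0}(G)$. We use the following standard form of Assouad's argument; see \citet{Ts}.

\begin{lemma}\label{lem:assouad}
Assume \eqref{nondeg}. Let $D_1,\dots,D_N$ be disjoint Borel subsets of $S\subset B(0,1)$, each of measure at most $v_0/(2n)$. Suppose that every set obtained from $S$ by removing some of them belongs to a class $\cS$ and has measure at least $v_0$. Then $\cR_n(\cS)\geq\frac14\sum_l\mu(D_l)$.
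\end{lemma}

\begin{proof}
Take two of the $2^N$ sets that differ only in $D_l$. The laws of uniform samples of size $n$ on them are at total variation distance at most $n\mu(D_l)/v_0\leq1/2$. The errors that any estimate makes inside $D_l$ with respect to the two sets add up to $\mu(D_l)$. So the two expected errors add up to at least $\mu(D_l)/2$. Now average over the $2^N$ sets and sum over $l$.
\end{proof}

\begin{theorem}\label{th:lower}
Assume \eqref{nondeg}, let $G$ be any graph on $[d]$ and write $\kappa=\kappa(G)$. For all $n\geq1$ and all sufficiently small $\eps>0$,
$$
\cR_n(\cS_r(G))\geq c\,n^{-2/\kappa},\qquad\cH(\eps,\cS_r(G))\geq c\,\eps^{1-\kappa/2}.
$$
Both bounds hold even for the subclass of sets that are convex along every clique of $G$. Moreover, there is a convex set $S\in\cS_r(G)$ such that every $Y\subset S$ with $\mu(S\setminus\B_G(Y))\leq\eps$ has at least $c\,\eps^{1-\kappa/2}$ points.
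\end{theorem}

\begin{proof}
Let $U$ attain the maximum in \eqref{kappa}, and put $u=\#U$ and $k=\comp(U)$. Let $x_U$ be the vector of the coordinates of $x$ in $U$. Split it into blocks $x^1,\dots,x^k$ according to the components of $U$. Consider the cylinder
$$
S=\{x:\ \|x_U\|\leq1,\ |x_i|\leq1\text{ for }i\notin U\}.
$$
Let $h>0$ be small. For a unit vector $z\in\R^U$ with $\|z^m\|^2\geq1/(2k)$ for all $m$, define
$$
Q_z=\{x:\ \langle x^m-z^m,z^m\rangle>-h\text{ for }m=1,\dots,k\},\qquad D_z=S\cap Q_z.
$$
A clique of $G$ meets at most one component of $U$. Hence a section of $Q_z^c$ along a clique is a half-space, the whole section or empty. Also, $Q_z^c$ is a union of closed half-spaces, and each of them contains $B(0,1/(4d))$ if $h\leq1/(4d)$. So removing any family of sets $D_z$ from $S$ leaves a compact set that is convex along all cliques and star-shaped with respect to this ball. After a dilation by $d^{-1/2}$, which only changes constants, all these sets belong to $\cS_{r_0}(G)$.

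For $x\in D_z$ write $y=x_U-z$ and $t_m=\langle y^m,z^m\rangle$. Then $t_m>-h$ and $\|y\|^2+2\sum_mt_m\leq0$, so that
\begin{equation}\label{cap}
\|y\|^2\leq2kh,\qquad|t_m|\leq kh.
\end{equation}
Conversely, both defining conditions hold when $\|y\|^2\leq h$ and $-h<t_m\leq-h/2$ for all $m$. Thus $\mu(D_z)$ lies between two constant multiples of $h^kh^{(u-k)/2}=h^{\kappa/2}$.

By \eqref{cap}, on $D_z$ the number $\|x^m\|^2$ is within $Ch$ of $\|z^m\|^2$, and the direction of $x^m$ is within $C\sqrt h$ of that of $z^m$. Choose $\|z^1\|^2,\dots,\|z^{k-1}\|^2$ from a grid of step $C_1h$ in $[1/(2k),1/k]$; this determines $\|z^k\|^2\geq1/k$. Choose the direction of each $z^m$ from a maximal $C_1\sqrt h$-separated subset of its unit sphere. If $C_1$ is a large constant, the resulting sets $D_z$ are disjoint. Their number is
$$
N\geq c\,h^{-(k-1)}h^{-(u-k)/2}=c\,h^{1-\kappa/2}.
$$

Lemma \ref{lem:assouad}, with $h$ a small multiple of $n^{-2/\kappa}$, gives the bound on the risk. By the Varshamov--Gilbert lemma \citep[Lemma 2.9]{Ts}, for $N\geq8$ there are at least $2^{N/8}$ subfamilies of the $D_z$ any two of which differ in at least $N/8$ members. Removing them from $S$ gives sets at mutual distances at least $ch$. This yields the bound on the entropy, with $h$ a large multiple of $\eps$. Finally, if $Y\subset S$ misses $D_z$ then so does $\B_G(Y)$. Hence $\#Y\leq N/2$ implies $\mu(S\setminus\B_G(Y))\geq ch$, which proves the last statement.
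\end{proof}

\begin{corollary}\label{cor:main}
Assume \eqref{nondeg}, let $G$ be a graph on $[d]$ and write $\kappa=\kappa(G)$. Suppose that $r>0$, or that $r=0$ and $\kappa^*(G)=\kappa(G)$. Then, for $n\geq3$ and all sufficiently small $\eps>0$,
\begin{gather*}
c\,n^{-2/\kappa}\leq\cR_n(\cS_r(G))\leq C\,n^{-2/\kappa}(\log n)^{4d},\\
c\,\eps^{1-\kappa/2}\leq\cH(\eps,\cS_r(G))\leq C\,\eps^{1-\kappa/2}\log^{2d^2+1}(1/\eps).
\end{gather*}
If $G$ is the graph of a family of blocks covering $[d]$, the same bounds hold for the subclass of sets that are convex along each block.
\end{corollary}

\begin{proof}
Only the upper bound on the entropy remains to be proved. It follows from Theorem \ref{th:approx} with $\delta=\eps$, since there are at most $(C/\eps)^{dm}$ sets of at most $m$ points in $B(0,1)\cap\eps\Z^d$. For the last statement, note that the blocks are cliques of $G$.
\end{proof}

\begin{remark}\label{rem:equal}\rm
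By \eqref{chain}, the cone condition is unnecessary whenever $\kappa(G)=d+p(G)$. This is immediate if each component of $G$ has a Hamiltonian path. It holds for forests: for a tree, $p(G)$ is the largest value of $k-l$ such that deleting some $l$ vertices leaves $k$ paths \citep{JL}. It also holds for cocomparability graphs, which include interval graphs, because for them $p(G)$ is the maximum of $1$ and the scattering number \citep{DKS}.

The two exponents can differ. For a triangle with a pendant edge at each vertex, $\kappa=7$ and $\kappa^*=15/2$. For such graphs our results determine the exponent under the cone condition. Without it they only place the rate between $n^{-2/\kappa}$ and $n^{-2/\kappa^*}$, up to logarithms, and we leave that case open.
\end{remark}

\section{Examples}\label{sec:ex}

Condition \eqref{nondeg} is assumed throughout this section.

\subsection{How many planes are needed for the convex rate}

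The table lists some graphs covered by Remark \ref{rem:equal}. Their rates hold, up to logarithms, with no regularity assumption and with unknown axes.

\begin{center}
\begin{tabular}{lcc}
Graph & $\kappa$ & Rate\\ \hline
No edges & $2d$ & $n^{-1/d}$\\
Star, $d\geq3$ & $2d-2$ & $n^{-1/(d-1)}$\\
Complete bipartite, parts of sizes $k<l$ & $2l$ & $n^{-1/l}$\\
$k$ components, each with a Hamiltonian path & $d+k$ & $n^{-2/(d+k)}$\\
Path & $d+1$ & $n^{-2/(d+1)}$
\end{tabular}
\end{center}

The first line with $d=2$ is the setting of \citet{CC}. It shows that their exponent is optimal, although their bound for known axes has a smaller power of the logarithm than ours.

Under the cone condition, the convex exponent is obtained if and only if deleting any $l$ vertices of $G$ leaves at most $l+1$ components, for every $l\geq0$. In particular $G$ must be connected. So at least $d-1$ coordinate planes are needed, and the path shows that $d-1$ are enough. The exponent is NP-hard to compute from $G$. Indeed, a graph on $d\geq3$ vertices is $1$-tough if and only if $\kappa(G-v)=d$ for every vertex $v$, and recognizing $1$-tough graphs is NP-hard \citep{BHS}.

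\subsection{Estimation of lamination convex sets}

A set of $m_1\times m_2$ matrices is lamination convex if it contains the segment between any two of its points whose difference has rank one. Such a set need not be connected, and a generic finite set has the property when $m_1,m_2\geq2$.

\begin{corollary}
Let $d=m_1m_2\geq2$, and let $\mathcal L$ be the class of all compact lamination convex subsets of the unit ball of $\R^{m_1\times m_2}$. For $n\geq3$ and all sufficiently small $\eps>0$,
\begin{gather*}
c\,n^{-2/(d+1)}\leq\cR_n(\mathcal L)\leq C\,n^{-2/(d+1)}(\log n)^{4d},\\
c\,\eps^{-(d-1)/2}\leq\cH(\eps,\mathcal L)\leq C\,\eps^{-(d-1)/2}\log^{2d^2+1}(1/\eps).
\end{gather*}
\end{corollary}

\begin{proof}
Let $G$ join two entries when they share a row or a column. A matrix supported on an edge has rank at most one, so $\mathcal L\subset\cS_0(G)$. Reading the rows alternately from left to right and from right to left gives a Hamiltonian path. Hence $\kappa=\kappa^*=d+1$, and Corollary \ref{cor:main} gives the upper bounds. The lower bounds hold already for convex sets, by Theorem \ref{th:lower} applied to the complete graph.
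\end{proof}

The same bounds follow for the compact polyconvex, quasiconvex and rank-one convex subsets of the ball, since these classes lie between the convex sets and $\mathcal L$.

\subsection{A case in which a logarithm is necessary}

For convex sets in $\R^3$ the minimax rate is exactly $n^{-1/2}$. Two planes give the same exponent but a strictly larger order.

\begin{proposition}
Let $d=3$ and let $G$ have the edges $13$ and $23$, so that $\kappa(G)=4$. Then $\cR_n(\cS_r(G))\geq c\,(\log n/n)^{1/2}$ for all large $n$.
\end{proposition}

\begin{proof}
Put $u=3/2-x_1-x_2$, $\Omega=\{(x_1,x_2)\in[0,1]^2:u\geq0\}$ and $m=\lfloor\frac14\log_2n\rfloor$. On $\Omega$ define
$$
g_0=\frac1m\sum_{k=3}^{m+2}(1-2^ku)_+^2.
$$
This function is convex, non-decreasing in each variable and at most $1$. For $3\leq k\leq m+2$ it is smooth on the band $2^{-k-2}<u<2^{-k-1}$, where $\partial_ig_0\geq2^k/m$ and $\partial_i^2g_0\geq4^k/m$ for $i=1,2$.

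Define $\eta_k>0$ by $\eta_k^2=2^k(m/n)^{1/2}$. These numbers tend to $0$ as $n\to\infty$, uniformly in $k$. So the $k$-th band contains at least $c\,2^k/\eta_k^2=c\,(n/m)^{1/2}$ disjoint squares of side $\eta_k2^{-k}$. Fix a non-zero smooth function $\phi\geq0$, supported in $(0,1)^2$ and bounded by $1$ together with its derivatives of order at most two. To a square of the $k$-th band with lower left corner $z$ we attach the bump
$$
m^{-1}\eta_k^2\,\phi\big(2^k(\,\cdot-z)/\eta_k\big).
$$
Its integral is $m^{-1}\eta_k^44^{-k}\int\phi=n^{-1}\int\phi$.

Let $g$ be the sum of $g_0$ and any family of bumps. By the bounds on the derivatives, $g$ is convex and non-decreasing in each variable separately. Also $0\leq g\leq2$, and $g=0$ where $\min(x_1,x_2)\leq1/4$. Hence
$$
S_g=\{x\in\Omega\times[0,4]:\ x_3\geq g(x_1,x_2)\}
$$
is compact and $G$-convex. It contains the segment from any $x\in S_g$ to any point of $[0,1/4]^2\times[3,4]$. Indeed, if $x_1,x_2\geq1/4$ this follows from monotonicity, and otherwise $g$ vanishes along the segment. So $\frac15S_g\in\cS_{1/40}(G)\subset\cS_{r_0}(G)$.

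There are at least $c\,(nm)^{1/2}$ bumps in all. After multiplying $\phi$ by a small constant, Lemma \ref{lem:assouad} applies to the sets $\frac15S_g$ and gives $\cR_n\geq c\,(m/n)^{1/2}$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Aumann and Hart(1986)]{AH} Aumann, R.J. and Hart, S. (1986). Bi-convexity and bi-martingales. \textit{Israel J. Math.} 54, 159--180.

\bibitem[B\'ar\'any and Larman(1988)]{BL} B\'ar\'any, I. and Larman, D.G. (1988). Convex bodies, economic cap coverings, random polytopes. \textit{Mathematika} 35, 274--291.

\bibitem[Barron and Cover(1991)]{BC} Barron, A.R. and Cover, T.M. (1991). Minimum complexity density estimation. \textit{IEEE Trans. Inform. Theory} 37, 1034--1054.

\bibitem[Bauer et al.(1990)]{BHS} Bauer, D., Hakimi, S.L. and Schmeichel, E. (1990). Recognizing tough graphs is NP-hard. \textit{Discrete Appl. Math.} 28, 191--195.

\bibitem[Bronshtein(1976)]{Bro} Bronshtein, E.M. (1976). $\eps$-entropy of convex sets and functions. \textit{Siberian Math. J.} 17, 393--398.

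\bibitem[Bronshtein and Ivanov(1975)]{BI} Bronshtein, E.M. and Ivanov, L.D. (1975). The approximation of convex sets by polyhedra. \textit{Siberian Math. J.} 16, 852--853.

\bibitem[Brunel(2016)]{Br16} Brunel, V.-E. (2016). Adaptive estimation of convex and polytopal density support. \textit{Probab. Theory Related Fields} 164, 1--16.

\bibitem[Brunel(2018)]{Br18} Brunel, V.-E. (2018). Methods for estimation of convex sets. \textit{Statist. Sci.} 33, 615--632.

\bibitem[Cholaquidis and Cuevas(2018)]{CC} Cholaquidis, A. and Cuevas, A. (2018). On estimation of biconvex sets (also titled \textit{Set estimation under biconvexity restrictions}). arXiv:1810.08057.

\bibitem[Deogun et al.(1997)]{DKS} Deogun, J.S., Kratsch, D. and Steiner, G. (1997). 1-tough cocomparability graphs are hamiltonian. \textit{Discrete Math.} 170, 99--106.

\bibitem[Dudley(1974)]{Du} Dudley, R.M. (1974). Metric entropy of some classes of sets with differentiable boundaries. \textit{J. Approx. Theory} 10, 227--236.

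\bibitem[Hartigan(1987)]{Ha} Hartigan, J.A. (1987). Estimation of a convex density contour in two dimensions. \textit{J. Amer. Statist. Assoc.} 82, 267--270.

\bibitem[Johnson and Leal Duarte(1999)]{JL} Johnson, C.R. and Leal Duarte, A. (1999). The maximum multiplicity of an eigenvalue in a matrix whose graph is a tree. \textit{Linear Multilinear Algebra} 46, 139--144.

\bibitem[Jung(1978)]{Ju} Jung, H.A. (1978). On a class of posets and the corresponding comparability graphs. \textit{J. Combin. Theory Ser. B} 24, 125--133.

\bibitem[Korostelev et al.(1995)]{KST} Korostelev, A.P., Simar, L. and Tsybakov, A.B. (1995). Efficient estimation of monotone boundaries. \textit{Ann. Statist.} 23, 476--489.

\bibitem[Mammen and Tsybakov(1995)]{MT} Mammen, E. and Tsybakov, A.B. (1995). Asymptotical minimax recovery of sets with smooth boundaries. \textit{Ann. Statist.} 23, 502--524.

\bibitem[Matou\v{s}ek(2001)]{Mat} Matou\v{s}ek, J. (2001). On directional convexity. \textit{Discrete Comput. Geom.} 25, 389--403.

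\bibitem[M\"uller(1999)]{Mu} M\"uller, S. (1999). Variational models for microstructure and phase transitions. In \textit{Lecture Notes in Math.} 1713, 85--210. Springer.

\bibitem[Polonik(1995)]{Po} Polonik, W. (1995). Measuring mass concentrations and estimating density contour clusters: an excess mass approach. \textit{Ann. Statist.} 23, 855--881.

\bibitem[Santal\'o(1976)]{Sa} Santal\'o, L.A. (1976). \textit{Integral Geometry and Geometric Probability}. Addison-Wesley.

\bibitem[Shen et al.(2016)]{Shen} Shen, X., Diamond, S., Udell, M., Gu, Y. and Boyd, S. (2016). Disciplined multi-convex programming. arXiv:1609.03285.

\bibitem[Smolyak(1963)]{Sm} Smolyak, S.A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. \textit{Soviet Math. Dokl.} 4, 240--243.

\bibitem[Tsybakov(2009)]{Ts} Tsybakov, A.B. (2009). \textit{Introduction to Nonparametric Estimation}. Springer.

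\end{thebibliography}

\end{document}
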